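# A short convergence proof for complementary-label learning with kernel ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ridge regression (KRR) can learn a classifier from labels that only exclude classes. Nie, Wang and Xie bounded its excess misclassification error using covering numbers and Bernstein's inequality. We give a simpler proof of their bound, with the same regularization parameter and the same dependence on the sample size, the number of classes and the confidence level. Classification requires only a truncated squared error, and one translation of a Gaussian integral controls this error over the whole hypothesis space. The capacity assumption of the original theorem is not needed.

**Keywords:** complementary-label learning, kernel ridge regression, error analysis, Gaussian change of measure.

## §1 Introduction

In complementary-label learning, introduced by Ishida et al. (2017) [7], each training input comes with a class to which it does not belong. Feng et al. (2020) [3] allowed several excluded classes per input. Nie et al. (2024) [11] encoded the classes that are not excluded as a vector of zeros and ones, and applied KRR to these vectors. Their main result, Theorem 3 of [11], is a high-probability convergence rate for the resulting classifier.

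The difficulty is that the estimator depends on the sample, so an inequality for a fixed function does not apply to it. In [11], the estimator is confined to a ball and the ball is replaced by a finite net. A variance estimate and Bernstein's inequality are applied at each point of the net. A union bound follows, and the mesh is balanced against the discretization error.

In this paper we replace those steps by one Gaussian average. The ridge penalty is the exponent of a Gaussian density. Translating that density and applying Jensen's inequality therefore produces the KRR objective itself, at all functions simultaneously. This change of measure comes from PAC-Bayesian analysis, in particular from Langford and Shawe-Taylor (2002) [8] and Zhang (2006) [17]. We prove what we need of it, and we use no result of [11].

Sections 2 and 3 reduce classification to a truncated squared error. Section 4 proves the main theorem, and Section 5 compares the proof with earlier ones. Assumptions are numbered as in [11].

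## §2 Bayes classification consistency

Let $X\subset\mathbb R^d$, and represent the $n$ classes by the unit vectors $e_1,\dots,e_n$ of $\mathbb R^n$. An input $x\in X$, with distribution $\rho_X$, has a hidden label $y\in\{e_1,\dots,e_n\}$ and an observed label $\tilde y\in\{0,1\}^n$. Superscripts denote coordinates, and $\tilde y^{(k)}=0$ means that class $k$ is excluded. The sample consists of $m$ independent copies $(x_i,\tilde y_i)$ of $(x,\tilde y)$. Put
$$f_\rho(x)=\mathbb E(y|x),\qquad \tilde f_\rho(x)=\mathbb E(\tilde y|x)\in[0,1]^n .$$

For $a\in\mathbb R^n$, let $S(a)=e_j$, where $j$ is the first index maximizing $a^{(j)}$. Write $j_\rho(x)$ and $\tilde j_\rho(x)$ for this index when $a=f_\rho(x)$ and $a=\tilde f_\rho(x)$, respectively. The misclassification error $R(h)=\Pr\{h(x)\ne y\}$ is minimized by the Bayes classifier $f_c=S(f_\rho)$.

**Assumption 1.** *For each $x$, the largest coordinate of $f_\rho(x)$ is unique, and*
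$$\Pr\{\tilde y^{(k)}=0|x\}>\Pr\{\tilde y^{(j_\rho(x))}=0|x\},\qquad k\ne j_\rho(x).$$

**Theorem 1** ([11])**.** *Under Assumption 1, $\tilde j_\rho=j_\rho$.*

*Proof.* This follows from $\tilde f_\rho^{(k)}(x)=1-\Pr\{\tilde y^{(k)}=0|x\}$. □

## §3 A truncated comparison theorem

To obtain a rate, the gaps between the coordinates of $\tilde f_\rho$ must control those of $f_\rho$.

**Assumption 2.** *There is $\alpha>0$ such that, for all $x$ and $k$,*
$$f_\rho^{(j_\rho(x))}(x)-f_\rho^{(k)}(x)\le\alpha\big(\tilde f_\rho^{(\tilde j_\rho(x))}(x)-\tilde f_\rho^{(k)}(x)\big).$$

A gap never exceeds 1, so the comparison argument of [11] allows the squared error to be truncated. For measurable $h:X\to\mathbb R$, define
$$V_k(h)=\int_X\min\big\{1,(h-\tilde f_\rho^{(k)})^2\big\}\,d\rho_X .$$

**Theorem 2.** *Under Assumptions 1 and 2, every measurable $f:X\to\mathbb R^n$ satisfies*
$$R(S(f))-R(f_c)\le\alpha\Big(2\sum_{k=1}^nV_k(f^{(k)})\Big)^{1/2}.$$

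*Proof.* Fix $x$, and let $j=j_\rho(x)=\tilde j_\rho(x)$ and $S(f(x))=e_l$. Put
$$b_k=f^{(k)}(x)-\tilde f_\rho^{(k)}(x),\qquad \Gamma(x)=\tilde f_\rho^{(j)}(x)-\tilde f_\rho^{(l)}(x)\in[0,1].$$
The conditional excess error is $f_\rho^{(j)}(x)-f_\rho^{(l)}(x)\le\alpha\Gamma(x)$. If $l=j$, then $\Gamma(x)=0$. Otherwise $f^{(l)}(x)\ge f^{(j)}(x)$ gives $\Gamma(x)\le b_l-b_j$, so
$$\Gamma(x)^2\le\min\{1,2b_l^2+2b_j^2\}\le2\sum_{k=1}^n\min\{1,b_k^2\}.$$
Integrate and apply the Cauchy–Schwarz inequality. □

## §4 Error analysis

Let $K$ be a continuous, symmetric, positive semi-definite kernel on $X$ with $\kappa=\sup_x\sqrt{K(x,x)}<\infty$. Its reproducing kernel Hilbert space $\mathcal H_K$ is separable. With $K_x=K(x,\cdot)$ we have $f(x)=\langle f,K_x\rangle_K$, and hence $\|f\|_\infty\le\kappa\|f\|_K$. The KRR estimator is
$$\tilde f_{\mathbf z}=\arg\min_{f\in\mathcal H_K^n}\ \frac1m\sum_{i=1}^m\|f(x_i)-\tilde y_i\|_2^2+\lambda\sum_{k=1}^n\|f^{(k)}\|_K^2 .$$

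Let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$, and let $L_Kw=\int_Xw(x)K_x\,d\rho_X\in\mathcal H_K$. The reproducing property gives $\|L_Kw\|_K^2=\langle w,L_Kw\rangle_\rho$. As an operator on $L^2_{\rho_X}$, $L_K$ has an orthonormal eigenbasis $\{\phi_i\}$ with eigenvalues $\mu_i\in[0,\kappa^2]$, and its powers are defined by $L_K^r\phi_i=\mu_i^r\phi_i$.

Assumption 3 of [11] requires that the unit ball of $\mathcal H_K$ be covered by at most $\exp(c_s\eta^{-s})$ sup-norm balls of radius $\eta$. We omit it, so that $s$ is a free parameter below. We keep the regularity condition.

**Assumption 4.** *There are $r>0$ and $M_\rho$ such that, for each $k$, $\tilde f_\rho^{(k)}=L_K^rq_k$ with $\|q_k\|_\rho\le M_\rho$.*

In place of Bernstein's inequality we need only the following one-variable lemma of Hoeffding (1963) [6].

**Lemma 1.** *If a random variable $v$ takes values in $[0,1]$, then $\mathbb Ee^{t(v-\mathbb Ev)}\le e^{t^2/8}$ for all $t\in\mathbb R$.*

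**Theorem 3.** *Suppose Assumptions 1, 2 and 4 hold. Let $s\ge0$, $0<\delta<1$ and $\lambda=m^{-\frac1{(1+s)\min\{2r+1,2\}}}$. With probability at least $1-\delta$,*
$$R(S(\tilde f_{\mathbf z}))-R(f_c)\le\tilde C\sqrt n\,\log^{\frac12}\frac4\delta\cdot m^{-\min\left\{\frac1{4(1+s)},\frac r{(1+s)(2r+1)}\right\}},$$
*where $\tilde C=\alpha\sqrt{24(1+\kappa)^2+48C_1}$ and $C_1=\kappa^{\max\{4r-2,0\}}M_\rho^2$.*

*Proof.* Put $\beta=\min\{2r,1\}$. Then $\lambda\le1$ and $\frac1{m\lambda}\le\lambda^\beta$, and the power of $m$ in the theorem equals $\lambda^{\beta/2}$.

KRR treats the coordinates separately. Fix $k$, and write $g=\tilde f_\rho^{(k)}$, $v_i=\tilde y_i^{(k)}$ and $V=V_k$. Then $\tilde f_{\mathbf z}^{(k)}$ minimizes $\Delta(f)+m\lambda\|f\|_K^2$ over $\mathcal H_K$, where
$$\Delta(f)=\sum_{i=1}^m\big[(f(x_i)-v_i)^2-(g(x_i)-v_i)^2\big].$$
The $i$-th summand equals $b^2-2b\,(v_i-g(x_i))$ with $b=f(x_i)-g(x_i)$. Apply Lemma 1 conditionally on $x_i$ and use independence. For each fixed $f\in\mathcal H_K$ and $t\in\mathbb R$, this gives
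$$\mathbb Ee^{t\Delta(f)}\le\Big(\int_Xe^{(t+t^2/2)(f-g)^2}d\rho_X\Big)^m. \tag{1}$$

Let $w=(L_K+\lambda I)^{-1}g$ and $u=L_Kw\in\mathcal H_K$. Define two sample errors and a regularization error:
$$\begin{aligned}
S_1&=\sup_{f\in\mathcal H_K}\Big\{\frac m6V(f)-\Delta(f)-m\lambda\|f\|_K^2-\frac{\kappa^2}{2\lambda}\Big\},\\
S_2&=\Delta(u)-4m\|u-g\|_\rho^2,\\
D&=\|u-g\|_\rho^2+\lambda\|u\|_K^2 .
\end{aligned}$$
The objective at $\tilde f_{\mathbf z}^{(k)}$ is at most the objective at $u$, so
$$\frac m6V(\tilde f_{\mathbf z}^{(k)})\le S_1+S_2+\frac{\kappa^2}{2\lambda}+4mD. \tag{2}$$

*Estimate of $D$.* Since $g-u=\lambda w$,
$$D=\lambda^2\|w\|_\rho^2+\lambda\langle w,L_Kw\rangle_\rho=\lambda\langle w,g\rangle_\rho=\sum_i\frac\lambda{\mu_i+\lambda}\langle g,\phi_i\rangle_\rho^2 .$$
Thus $D\le\|g\|_\rho^2\le1$. Moreover $\langle g,\phi_i\rangle_\rho=\mu_i^r\langle q_k,\phi_i\rangle_\rho$, and $\frac\lambda{\mu+\lambda}\le(\lambda/\mu)^\beta$ for $\mu>0$. Thus also $D\le C_1\lambda^\beta$.

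*Estimate of $S_2$.* Let $\theta=\lambda/(1+\kappa)^2\le1$. From $\lambda\|u\|_K^2\le D\le1$ we get $|u-g|\le\kappa\lambda^{-1/2}+1\le\theta^{-1/2}$. Hence $a=\theta(u-g)^2$ takes values in $[0,1]$, where $e^{3a/2}\le1+4a$ by convexity. Now (1) with $t=\theta$ gives $\mathbb Ee^{\theta\Delta(u)}\le(1+4\theta\|u-g\|_\rho^2)^m$, and therefore
$$\mathbb Ee^{\theta S_2}\le1. \tag{3}$$

*Estimate of $S_1$.* Let $F(f)=\frac m3V(f)-\Delta(f)$. For real $b$ we have $e^{-b^2/2}\le\frac2{2+b^2}\le1-\frac13\min\{1,b^2\}$. So (1) with $t=-1$ gives, for each fixed $f$,
$$\mathbb Ee^{F(f)}\le e^{mV(f)/3}\big(1-V(f)/3\big)^m\le1. \tag{4}$$

Let $H$ be a finite-dimensional subspace of $\mathcal H_K$. Let $G$ be a Gaussian vector in $H$, independent of the sample, with density proportional to $e^{-m\lambda\|h\|_K^2}$. Write $\mathbb E_G$ for the expectation over $G$ alone. Each $G(x)=\langle G,K_x\rangle_K$ is symmetric and has variance at most $\kappa^2/(2m\lambda)$. Hence, for all $f\in H$,
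$$\mathbb E_G\Delta(f+G)\le\Delta(f)+\frac{\kappa^2}{2\lambda},\qquad \mathbb E_GV(f+G)\ge\frac12V(f).$$
The first inequality follows by expanding the squares. The second holds because, at each $x$, adding $G(x)$ does not decrease $|f(x)-g(x)|$ with probability at least $\frac12$.

Translate the Gaussian integral by $f$ and apply Jensen's inequality. For every sample and every $f\in H$,
$$\begin{aligned}
\mathbb E_Ge^{F(G)}&=\mathbb E_G\exp\big\{F(f+G)-m\lambda\|f\|_K^2-2m\lambda\langle f,G\rangle_K\big\}\\
&\ge\exp\Big\{\frac m6V(f)-\Delta(f)-m\lambda\|f\|_K^2-\frac{\kappa^2}{2\lambda}\Big\}.
\end{aligned} \tag{5}$$
The left side does not involve $f$, and its mean is at most 1 by (4) and Fubini's theorem. So the supremum of the right side over $f\in H$ has mean at most 1. Let $H$ increase along a sequence of subspaces whose union is dense in $\mathcal H_K$. The right side is continuous in $f$, so monotone convergence gives $\mathbb Ee^{S_1}\le1$. As $\theta\le1$, it follows that
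$$\mathbb Ee^{\theta S_1}\le1. \tag{6}$$

*Summing over the classes.* Restore the index $k$ and put $T=\frac\theta{2n}\sum_{k=1}^n(S_1^{(k)}+S_2^{(k)})$. By (3), (6) and convexity of the exponential, $\mathbb Ee^T\le1$, whatever the dependence between the terms. Markov's inequality gives $T\le\log\frac1\delta$ with probability at least $1-\delta$. On this event, summing (2) over $k$ yields
$$\begin{aligned}
\sum_{k=1}^nV_k(\tilde f_{\mathbf z}^{(k)})&\le\frac n{m\lambda}\Big(12(1+\kappa)^2\log\frac1\delta+3\kappa^2\Big)+24C_1n\lambda^\beta\\
&\le\big(12(1+\kappa)^2+24C_1\big)\,n\lambda^\beta\log\frac4\delta .
\end{aligned} \tag{7}$$
Theorem 2 completes the proof. □

Taking $s$ to be the covering exponent recovers Theorem 3 of [11], for every $r>0$ and every $m\ge1$. One may also take $s=0$. When $r\ge\frac12$, this gives the rate $\sqrt n\,m^{-1/4}$ for every kernel considered here, a rate that [11] approaches for smooth kernels.

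## §5 Comparisons and discussions

We first compare with Nie et al. (2024) [11]. Theorem 1, the argument of Theorem 2 apart from the truncation, and the comparison with $u$ follow that paper. The estimate of $D$ is classical. The simplification is in the sample error. Both $S_1$ and $S_2$ are derived from the single inequality (1). Display (5) then replaces the ball containing the estimator, the net, the variance bounds on the net, the union bound, the discretization error and the choice of mesh.

We also avoid the pointwise inequality $|u|\le|g|$ used in [11], which can fail. Take two equally likely inputs with kernel matrix $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ and $g=(1,0)$. At the second input, $u$ equals $\frac12\big(\frac3{3+2\lambda}-\frac1{1+2\lambda}\big)>0$.

Theorem 3 concerns the unmodified KRR classifier, since truncation occurs only in the analysis. The proof in [11] passes through a bound on the untruncated squared error, which we neither need nor claim. Inequality (7) gives a bound of the same order for the squared error of the scores clipped to $[0,1]$.

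One could instead start from other analyses of KRR. Zhang (2003) [16] and Mourtada and Rosasco (2022) [10] give short proofs by exchangeability. Their bounds hold in expectation, and do not by themselves give the factor $\log^{1/2}(4/\delta)$. The integral operator argument of Smale and Zhou (2007) [13] holds with high probability and gives squared error of order $m^{-r}$ for $r\le\frac12$. This is weaker than Theorem 3 requires when $(1+s)(2r+1)<2$.

Sharper results use heavier tools. Fischer and Steinwart (2020) [4] use a Bernstein inequality for operators. Steinwart et al. (2009) [14] prove an oracle inequality for clipped KRR, which is the closest earlier result to (7) that we know. Their method rests on Talagrand's inequality and local Rademacher averages; see also Steinwart and Christmann (2008) [15]. Page and Grünewälder (2017) [12] obtain the exponent of our case $s=0$, $r<\frac12$ for a clipped, norm-constrained estimator, using symmetrization and contraction. Accordingly, we do not claim the regression rate in (7) as new.

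The ideas in our proof also have precedents. The change of measure in (5) is an instance of the PAC-Bayesian method of McAllester (1999) [9], in the exponential form of Zhang (2006) [17, Lemma 2.1]. Controlling a bounded, Hellinger-type error by a penalized empirical loss goes back to Barron and Cover (1991) [2]. Translated Gaussians, and the factor 2 obtained from their symmetry, are familiar from the margin analysis of Langford and Shawe-Taylor (2002) [8]. Audibert and Catoni (2011) [1] applied Gaussian perturbations to least squares and ridge regression. Grünwald and Mehta (2020) [5] make systematic use of combining exponential moment bounds by convexity. Our contribution is to apply these devices to the truncated error $V_k$, which makes them a complete and elementary proof of Theorem 3.

## §6 Conclusions

The convergence theorem for complementary-label KRR follows from a truncated comparison inequality, Hoeffding's lemma and one Gaussian translation. The same argument covers all $r>0$, gives an explicit constant, and needs no capacity condition on the kernel.
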